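# Task-Feature Collaborative Learning without an Eigengap Assumption: Linear Convergence for Almost All Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Task-Feature Collaborative Learning (TFCL) groups tasks and features by penalizing the $k$ smallest eigenvalues of a bipartite graph Laplacian. Its convergence theorem assumes a definable loss and an eigengap that stays bounded away from zero along the run, and it gives a sublinear rate. We prove that, for almost all data, neither assumption is needed and the rate is linear. From every initial point, the unmodified algorithm identifies its final support in finitely many steps, and both of its variables converge geometrically. The result covers the squared and AUC losses with fixed labels, even with fewer samples than features. For convex losses and a penalty above an explicit threshold, we prove linear convergence for all data, with an explicit iteration bound. Finally, a change of tie-breaking makes every limit directionally stationary for almost all data.

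**Index Terms:** Multi-task learning, block-diagonal regularization, global convergence, linear rate.

## 1 Introduction

Learning several tasks together helps when each has few samples, provided that unrelated tasks and features are kept apart. TFCL, due to Yang, Xu, Cao and Huang [1], separates them by viewing the coefficient matrix as a weighted bipartite graph and penalizing its smallest Laplacian eigenvalues. The algorithm alternates a spectral step, which yields a matrix $U^t$, with a thresholding step, which yields the coefficients $W^t$.

The main theorem of [1] (Thms. 4 and 5 there) states that $(W^t,U^t)$ converges to a critical point and that the squared subgradient norms have average $O(1/t)$. It requires a uniform positive lower bound on an eigengap of all the iterates. This is a condition on the output of the algorithm, so it cannot be checked in advance. Two examples show what can go wrong.

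**Example 1.** With two tasks, two features and a strongly convex loss, the eigengap can tend to zero. With a longer step, $U^t$ can oscillate forever while $W^t$ converges (Prop. 2).

**Example 2.** On a set of instances of positive measure, the algorithm can stop at $W=0$ although the objective has a descent direction there (Rem. 2).

We show that the first phenomenon is confined to a null set of data and that the second can be repaired. The argument has three steps.

**Step 1.** On matrices with $r$ nonzero entries, the singularities of the spectral step form a set of dimension less than $r$. For almost all data, this set contains no solution of $r$ stationarity equations.

**Step 2.** It follows that a short step either shrinks the support or starts near a nondegenerate fixed point, on the same support.

**Step 3.** The support cannot shrink forever. Once it settles, an error bound gives a linear rate.

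The contributions are as follows.

- **(C1)** For almost all data, we remove the eigengap and definability assumptions of [1] and allow a wider range of step sizes. The bound on the number of iterations with subgradient norm above $\varepsilon$ improves from $O(\varepsilon^{-2})$ to $O(\log(1/\varepsilon))$ (Thm. 1).
- **(C2)** For nonnegative convex losses and a large enough penalty, we obtain linear convergence for all data, with explicit constants (Thm. 2).
- **(C3)** For almost all data, we characterize the directionally stationary limits and give a tie-breaking rule that produces only such limits (Thm. 3).

## 2 Related Work

**Block-Diagonal Structural Learning.** Laplacian eigenvalue penalties were used for subspace clustering in [2] and for co-clustering in [3]. Whole-sequence convergence under an eigengap assumption is due to [1]. For a related folded concave penalty, Carmichael [4] proves two-step convergence to an oracle estimator, given a good initializer and a target with a large spectral gap. We assume neither.

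**Difference-of-Convex Algorithms.** The closest general result is that of Liu, Pong and Takeda [5], who prove convergence of the primal iterates with a nonsmooth concave part. Their method handles $W^t$ (Prop. 1). It does not give convergence of $U^t$, and a linear rate would require knowing a Kurdyka–Łojasiewicz (KL) exponent. The methods of [6], [7] control both variables by adding a proximal term to each step, which changes the algorithm. The methods of [8]–[10] reach directionally stationary points when the subtracted function is a finite maximum of smooth functions, whereas TFCL optimizes over a continuum.

**Generic Nondegeneracy.** Finite identification under strict complementarity is classical [11]. Drusvyatskiy, Ioffe and Lewis [12] show that generic linear perturbations make semialgebraic problems nondegenerate, and we borrow their use of dimension counts and Sard's theorem. Their result does not apply directly here. Perturbing $U$ changes the regularizer. If $U$ is eliminated instead, their identification result needs small subgradients at the iterates, but TFCL uses weights from the previous iterate, and these weights are discontinuous. Lem. 6 overcomes this difficulty. Generic simplicity of Laplacian eigenvalues is due to Poignard, Pereira and Pade [13].

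## 3 Task-Feature Collaborative Learning: The Framework

**Notations.** There are $d$ features and $T$ tasks. Put $N=d+T$, and fix $1\le k<N$ and $\alpha_1,\alpha_2>0$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_0$ for the number of nonzero entries and $\circ$ for the entrywise product. Eigenvalues are listed in increasing order.

For an entry $e=(i,j)$, let $b_e\in\mathbb R^N$ equal $1$ at $i$, $-1$ at $d+j$ and $0$ elsewhere. For $W\in\mathbb R^{d\times T}$ and symmetric $U$, set
$$L(W)=\sum_e|W_e|\,b_eb_e^\top,\qquad D_e(U)=b_e^\top Ub_e .$$
Thus $L(W)$ is the Laplacian of the bipartite graph with weights $|W|$, and $\langle L(W),U\rangle=\langle D(U),|W|\rangle$. The number of connected components, isolated vertices included, is $c(W)=\dim\ker L(W)$.

**The model.** Let $\Gamma=\{U:0\preceq U\preceq I,\ \operatorname{tr}U=k\}$. By Ky Fan's principle [1, Thm. 2],
$$\phi(W):=\sum_{i\le k}\lambda_i(L(W))=\min_{U\in\Gamma}\langle L(W),U\rangle .$$
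Given a loss $J$, put $f=J+\frac{\alpha_2}2\|\cdot\|^2$. With $\iota_\Gamma$ the indicator function of $\Gamma$, TFCL minimizes
$$\mathcal F(W,U)=f(W)+\alpha_1\langle L(W),U\rangle+\iota_\Gamma(U).$$
Equivalently, it minimizes $F=f+\alpha_1\phi$. A pair is *critical* if $0$ is a limiting subgradient of $\mathcal F$ there. A matrix is *directionally stationary* if all directional derivatives of $F$ there are nonnegative.

**The data.** Throughout, $\nabla J$ is $\varrho$-Lipschitz and $J$ is bounded below by an affine function. Hence $F$ has compact sublevel sets. The phrase *almost every instance* refers to Lebesgue measure in either of the following families.

**(M1)** $J=J_0-\langle B,\cdot\rangle$, where $J_0$ is any fixed loss as above and $B\in\mathbb R^{d\times T}$ varies.

**(M2)** $J(W)=\sum_{j=1}^T\ell_j(X_jw_j)$, where $w_j$ is the $j$-th column of $W$ and only the feature matrices $X_j\in\mathbb R^{n_j\times d}$ vary. Each $\ell_j$ is $C^2$ and bounded below, has a bounded Hessian, and satisfies $\nabla\ell_j(0)\ne0$. In addition, the set
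$$Z_j=\{z:\nabla^2\ell_j(z)z+\nabla\ell_j(z)=0\}$$
is covered by countably many affine subspaces of codimension two.

Section 5 verifies (M2) for the usual losses.

## 4 Optimization

### 4.1 Subroutines

**Update $U$, fix $W$.** Let $\Pi_<$ and $\Pi_=$ be the spectral projectors of $L(W)$ for the eigenvalues below $\lambda_k$ and equal to $\lambda_k$. The *averaging rule* of [1, Thm. 3] is
$$\mathsf U(W)=\Pi_<+\frac{k-\operatorname{tr}\Pi_<}{\operatorname{tr}\Pi_=}\,\Pi_= .$$
This is the minimizer of $\langle L(W),\cdot\rangle$ on $\Gamma$ with the least norm. If $c(W)\ge k$, it equals
$$\mathsf U(W)=\frac km\sum_{P}\frac{\mathbf 1_P\mathbf 1_P^\top}{|P|},\tag{1}$$
where the *groups* $P$ are the $m=c(W)$ components.

We also introduce a *merging rule*, which differs only when $c(W)>k$. Rank the vertices from $1$ to $N$ so that the last two are a feature and a task. Sort the components by the key $N|P|+\min_{v\in P}\operatorname{rank}(v)$. Keep the first $k-1$, unite the others, and apply (1) to these $m=k$ groups. The result again minimizes $\langle L(W),\cdot\rangle$ on $\Gamma$.

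The united group always contains a feature and a task from different components. Indeed, it comprises at least two components, including a largest one. If that component has an edge, it has vertices of both types. Otherwise $W=0$, and the group contains the last two vertices.

Under either rule, when $c(W)\ge k$, formula (1) gives
$$D_e(\mathsf U(W))=0\ \text{ within a group},\qquad D_e(\mathsf U(W))\ge 4/N^2\ \text{ across groups}.\tag{2}$$

**Update $W$, fix $U$.** Take $C>0$ with $C\ge\varrho/2$; the analysis in [1] requires $C>\varrho$. Put $\tau=C+\alpha_2$ and $\operatorname{soft}(x,a)=\operatorname{sgn}(x)(|x|-a)_+$. Define, entrywise,
$$W^+=\tau^{-1}\operatorname{soft}\big(CW-\nabla J(W),\ \alpha_1D(\mathsf U(W))\big).\tag{3}$$
The iteration is $U^t=\mathsf U(W^{t-1})$, $W^t=(W^{t-1})^+$. With the averaging rule, it is Alg. 1 of [1]. Set
$$\Delta_t=W^t-W^{t-1},\qquad r_t=\nabla J(W^t)-\nabla J(W^{t-1})-C\Delta_t,$$
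$$g_t=\big(r_t,\ \alpha_1L(W^t)-\alpha_1L(W^{t-1})\big).$$

**Lemma 1.** Let $\gamma=C+(\alpha_2-\varrho)/2>0$ and $K=C+\varrho+2\alpha_1\sqrt{dT}$. Then
$$F(W^t)\le\mathcal F(W^t,U^t)\le F(W^{t-1})-\gamma\|\Delta_t\|^2.\tag{4}$$
Moreover, $g_t\in\partial\mathcal F(W^t,U^t)$ and $\|g_t\|\le K\|\Delta_t\|$. The iterates are bounded, $\Delta_t\to0$, and every cluster point is critical.

*Proof.* The matrix $W^t$ minimizes the $\tau$-strongly convex function
$$V\mapsto\langle\nabla f(W^{t-1}),V\rangle+\tfrac\tau2\|V-W^{t-1}\|^2+\alpha_1\langle D(U^t),|V|\rangle .$$
Compare its values at $W^t$ and $W^{t-1}$, and use that $\nabla f$ is $(\varrho+\alpha_2)$-Lipschitz. This gives (4). Optimality provides $\xi^t_e\in\partial|\cdot|(W^t_e)$ with
$$\nabla f(W^{t-1})+\alpha_1D(U^t)\circ\xi^t=-\tau\Delta_t,\qquad \nabla f(W^t)+\alpha_1D(U^t)\circ\xi^t=r_t.\tag{5}$$
For $U\in\Gamma$ we have $\langle L(W^{t-1}),U-U^t\rangle\ge0$, and the cross term $\langle L(W)-L(W^t),U-U^t\rangle$ is of second order. Hence $g_t$ is a regular subgradient. The norm bound follows from $\|b_eb_e^\top\|=2$. The remaining claims follow from (4) and the continuity of $\mathcal F$ on its domain. ∎

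### 4.2 Theoretical Analysis

#### 4.2.1 Convergence Analysis

Let $\delta(W)\in(0,\infty]$ be the distance from $\lambda_k(L(W))$ to the eigenvalues different from it. The eigengap hypothesis of [1] amounts to $\inf_t\delta(W^t)>0$. (We omit the artificial eigenvalue $\lambda_0=0$ of [1], which would make the gap vanish whenever $c(W)\ge k$.)

**Theorem 1 (Global Linear Convergence).** For almost every instance, the following hold for both rules, every admissible $C$ and every $W^0$.

1. There are a critical pair $(W^*,U^*)$ with $U^*=\mathsf U(W^*)$ and a number $\theta<1$ such that
$$\|W^t-W^*\|+\|U^t-U^*\|+|\mathcal F(W^t,U^t)-\mathcal F(W^*,U^*)|+\|g_t\|=O(\theta^t).$$
2. $\operatorname{sgn}W^t=\operatorname{sgn}W^*$ for all large $t$.
3. $\inf_t\delta(W^t)>0$.
4. For each $R$, the runs with $\|W^0\|\le R$ have only finitely many distinct limits. There is one constant $A_R$ such that all these runs satisfy
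$$\#\{t:\|g_t\|>\varepsilon\}\le A_R\log(1/\varepsilon)\qquad(0<\varepsilon\le\tfrac12).$$

The eigengap hypothesis has thus become a conclusion, and $J$ need be neither convex nor definable. The constants depend on the instance and on $C$. For convex losses and a large penalty, they can be made explicit and no instance has to be excluded.

**Theorem 2 (Explicit Rate for All Convex Losses).** Let $J\ge0$ be convex, and suppose that
$$\alpha_1\ge\tfrac12\Lambda N^{5/2},\qquad \Lambda=\sqrt{2(\varrho+\alpha_2)J(0)}.\tag{6}$$
For both rules and every $W^0$, the sequence $U^t$ is eventually constant and $\|W^t-W^*\|=O((C/\tau)^t)$. The limit pair is critical, and $c(W^*)\ge k$. Put
$$\varepsilon_0=\frac{\alpha_1}{\tau N^{5/2}}\sqrt{\frac{\alpha_2}{\varrho+\alpha_2}},\qquad n_0=\frac{F(W^0)}{\gamma\varepsilon_0^2}.$$
Then, for $0<\varepsilon<\varepsilon_0$,
$$\#\{t:\|\Delta_t\|>\varepsilon\}\le n_0+2N^2(n_0+1)\Big\lceil\frac\tau{\alpha_2}\log\frac{\varepsilon_0}\varepsilon\Big\rceil .$$

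**Remark 1.** For the conclusion $c(W^*)\ge k$, the threshold (6) is sharp up to a constant. Take $d=T\ge2$, $k=2$ and $\alpha_2=1$. Let $W$ have equal small positive weights on a Hamiltonian path. The second eigenvector has entries $\sqrt{2/N}\cos(\pi(i-\frac12)/N)$, so $D_e(\mathsf U(W))\le2\pi^2/N^3$ on the path. Let $B=2W+\alpha_1D(\mathsf U(W))$ on the path and $B=0$ elsewhere. For $J=\frac12\|\cdot-B\|^2$, the connected matrix $W$ is a fixed point, although $\alpha_1\ge\Lambda N^{5/2}/30$.

#### 4.2.2 Task-Feature Grouping Effect

**Theorem 3 (Grouping Effect).** For almost every instance, every limit $W^*$ has the following properties.

(a) It is directionally stationary if and only if $c(W^*)\le k$.

(b) Under the merging rule, $c(W^*)\le k$.

(c) Suppose that $J$ is convex and $c(W^*)=k$. Then $W^*_{ij}\ne0$ exactly when feature $i$ and task $j$ share a component. The matrix $W^*$ is the unique minimizer of $f$ among matrices supported on these blocks, and it is a strict local minimizer of $F$.

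In particular, for almost every instance satisfying the hypotheses of Thm. 2, the merging rule converges from every initial point to a strict local minimizer with exactly $k$ groups.

**Remark 2.** Part (b) fails for the averaging rule. There $D_e(\mathsf U(0))=2k/N$, so $0$ is a fixed point whenever $\max_e|\nabla_eJ(0)|\le2k\alpha_1/N$. Yet $c(0)=N>k$.

### 4.3 Discussion

On the exceptional null set, the argument of [5] still controls the coefficients.

**Proposition 1.** If $J$ is definable in an o-minimal expansion of the real field, then $\sum_t\|\Delta_t\|<\infty$ under both rules. Hence $W^t$ converges.

The null set in Thm. 1 cannot be dropped.

**Proposition 2.** For $d=T=k=2$, each of the following occurs for some strongly convex semialgebraic loss.

(a) $C>\varrho$ and $\delta(W^t)\to0$.

(b) $C>\varrho/2$, the sequence $W^t$ converges, and $U^t$ has two cluster points.

We do not settle whether $U^t$ converges for every definable loss in the narrower range $C>\varrho$. Also, Thm. 3 describes the structure of the limit and makes no claim about recovering a ground-truth partition.

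## 5 Personalized Attribute Prediction

In the application of [1], each user is a task who labels a few images. Sample sizes $n_j<d$ and discrete labels must therefore be allowed.

**Corollary 1.** Fix labels $y_j\in\{-1,1\}^{n_j}$. Let each task use the squared or logistic loss with $n_j\ge2$, or the squared AUC loss with $n_j\ge3$ and both classes present. If the features have a joint density, the conclusions of Thms. 1 and 3 hold with probability one.

*Proof.* Each loss is smooth and nonnegative, with a bounded Hessian and a nonzero gradient at $0$. It remains to examine $Z_j$.

For the squared loss, $Z_j=\{y_j/2\}$. For the logistic loss, each coordinate of a point of $Z_j$ is a zero of a nonzero analytic function of one variable, so $Z_j$ is countable.

The AUC loss is $(z-\tilde y)^\top Q(z-\tilde y)$, where $\tilde y=(\mathbf 1+y_j)/2$ and $Q$ is a positive multiple of the Laplacian of the complete bipartite graph between the two classes. Hence $Z_j=\{z:Q(2z-\tilde y)=0\}$ has codimension $n_j-1\ge2$. ∎

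This corollary concerns the base model. We do not treat the three-component extension in [1].

## 6 Conclusion

For almost all data, TFCL maintains its own eigengap and converges linearly from every initial point. The reason is that a short step near a singularity of the spectral update must delete an edge. Merging surplus components also removes the limits that are not directionally stationary.

## Appendix A: Preliminaries

We use the following published facts.

**(F1)** [14, Ch. 2] A semialgebraic set is a finite union of analytic submanifolds, and its dimension is the largest of theirs. The graph of a semialgebraic map has the dimension of its domain. If $A$ is semialgebraic and nonempty, then $\dim(\overline A\setminus A)<\dim A$.

**(F2)** [15, Chs. 2–3] A locally Lipschitz image in $\mathbb R^n$ of a manifold of dimension less than $n$ is null. Let $H$ be a locally Lipschitz map from an $n$-dimensional $C^1$ manifold to $\mathbb R^n$. For almost every $b$, the map $H$ has an invertible derivative at every point of $H^{-1}(b)$. This is Rademacher's theorem combined with the area formula.

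**(F3)** [16], [6, Lem. 6] Let $h$ be proper, lower semicontinuous and definable, and equal to a finite constant $h_*$ on a compact set. There is a continuous concave $\psi$ with $\psi(0)=0$ and $\psi'>0$ such that $\psi'(h(x)-h_*)\operatorname{dist}(0,\partial h(x))\ge1$ whenever $x$ is near that set and $h(x)-h_*$ is small and positive.

**(F4)** [17] A connected unweighted graph on $n\ge2$ vertices has $\lambda_2\ge2-2\cos(\pi/n)\ge4/n^2$.

**(F5)** [18, Baillon–Haddad theorem] If $J$ is convex and $C\ge\varrho/2$, then $W\mapsto CW-\nabla J(W)$ is $C$-Lipschitz.

## Appendix B: Regularity of Almost Every Instance

Fix one of the two rules. For a sign pattern $s\in\{-1,0,1\}^{d\times T}$, write $|s|=\|s\|_0$. Let $\mathbb R^s$ be the space of matrices supported in the support of $s$, and let $O_s=\{W:\operatorname{sgn}W=s\}$. Let $\Omega_s\subseteq O_s$ consist of the matrices whose positive Laplacian eigenvalues are all simple.

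The map $\mathsf U$ is semialgebraic. For the averaging rule, this follows from its description as a least-norm minimizer. The merging rule only replaces it by constants on some of the sets $O_s$.

**Lemma 2.** The set $\Omega_s$ is open in $\mathbb R^s$, and $\dim(\overline{O_s}\setminus\Omega_s)<|s|$. On $\Omega_s$, the map $\mathsf U$ is analytic and $\delta$ is continuous. If $W\in\Omega_s$ and $c(W)\le k$, then $\lambda_k<\lambda_{k+1}$.

*Proof* (compare [13]). The case $s=0$ is trivial. Let $c$ be the number of components on $O_s$. For $W\in\overline{O_s}$, the polynomial $x^{-c}\det(xI-L(W))$ is monic, with coefficients polynomial in $W$. The set $\Omega_s$ is the part of $O_s$ where its discriminant is nonzero.

To see that the discriminant is not identically zero, insert the edges of a spanning forest one at a time, each with a sufficiently small weight. Each edge joins two components. It therefore creates one new, arbitrarily small positive eigenvalue and moves the others arbitrarily little. The result has $N-c$ distinct positive eigenvalues. This proves the first sentence.

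Multiplicities are constant on $\Omega_s$, so $\delta$ is continuous there. If $c>k$, then $\mathsf U$ is constant on $O_s$ by (1). If $c\le k$, then $\lambda_{k+1}$ is positive and simple, so $\lambda_k<\lambda_{k+1}$. In that case $\mathsf U$ is the spectral projector of an isolated group of eigenvalues, which is analytic. ∎

Let $\mathcal K_r$ be the closure of the graph of $\mathsf U$ over $\{\|W\|_0\le r\}$, and let $\mathcal M_s$ be the graph of $\mathsf U$ over $\Omega_s$. Define the *singular set*
$$\mathcal E_s=\{(W,U)\in\mathcal K_{|s|}:W\in\overline{O_s}\}\setminus\mathcal M_s .$$

**Lemma 3.** $\dim\mathcal E_s<|s|$. In particular, $\mathcal E_0$ is empty.

*Proof.* A point of $\mathcal E_s$ either is added when the closure defining $\mathcal K_{|s|}$ is taken, or lies on the graph over $\overline{O_s}\setminus\Omega_s$. Apply (F1) and Lem. 2. ∎

The stationarity equations on the support of $s$ are given by the $\mathbb R^s$-valued maps
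$$G_s(W,U)=\big(\nabla_ef(W)+\alpha_1s_eD_e(U)\big)_{e:\,s_e\ne0},\qquad H_s(W)=G_s(W,\mathsf U(W))\quad(W\in\Omega_s).$$

**Definition 1.** An instance is *regular* if, for both rules and every $s\ne0$:

- **(R1)** $G_s$ has no zero on $\mathcal E_s$;
- **(R2)** $H_s$ has an invertible derivative at each of its zeros.

This definition involves neither $C$ nor $W^0$.

**Lemma 4.** Almost every instance is regular.

*Proof.* It suffices to treat one rule and one pattern $s\ne0$.

**Family (M1).** Let $G_s^0$ and $H_s^0$ be the maps for $J_0$. They are locally Lipschitz, and $G_s=G_s^0-B|_s$ and $H_s=H_s^0-B|_s$. By Lem. 3, (F1) and (F2), the set $G_s^0(\mathcal E_s)$ is null in $\mathbb R^s$. This gives (R1) for almost every $B|_s$. The second part of (F2) gives (R2). Fubini's theorem transfers both to $B$.

**Family (M2).** Let $X=(X_1,\dots,X_T)$ range over $\mathbb R^p$. Let $M$ be either $\mathcal M_s$ or one of finitely many manifolds whose union is $\mathcal E_s$. Regard $G_s$ as a $C^1$ map on $M\times\mathbb R^p$. The matrix $X_j$ enters only the $j$-th block of equations, which is indexed by the support $S_j$ of the $j$-th column of $s$.

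Consider a zero of $G_s$ and a task $j$. Write $w=w_j$, $z=X_jw$ and $g=\nabla\ell_j(z)$. We claim that $g\ne0$. If $w=0$, this is assumed in (M2). Otherwise, pair the $j$-th block with $w$. Since $W\in\overline{O_s}$, we get
$$\langle g,z\rangle=-\alpha_2\|w\|^2-\alpha_1\sum_iD_{ij}(U)|w_i|<0,$$
which proves the claim.

The derivative of the block with respect to $X_j$, in direction $Y$, is
$$\big(Y^\top g+X_j^\top\nabla^2\ell_j(z)\,Yw\big)\big|_{S_j}.$$
We use two kinds of directions.

- (i) For $v\in\mathbb R^{S_j}$ with $v\perp w$, take $Y=gv^\top/\|g\|^2$. Then $Yw=0$ and the derivative equals $v$.
- (ii) For $w\ne0$ and $a\in\mathbb R^{n_j}$, take $Y=aw^\top/\|w\|^2$. Then $Yw=a$, and the inner product of the derivative with $w$ is $\langle a,\,g+\nabla^2\ell_j(z)z\rangle$.

So the derivative of the block is onto unless $w\ne0$ and $z\in Z_j$. In that case, call task $j$ *degenerate*.

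For a degenerate task, $z$ satisfies one of countably many systems $Az=b$, where $A$ has two independent rows. Choose $i$ with $w_i\ne0$, and replace equation $i$ of the block by the two equations $AX_jw_j=b$. The new block has a surjective derivative. Indeed, directions (i) change the retained equations arbitrarily and fix the new ones, while directions (ii) change the new ones arbitrarily.

Do this for every degenerate task. Each zero with a degenerate task then solves one of countably many $C^1$ systems with more than $|s|\ge\dim M$ equations, and the derivative of that system is onto there. Such zeros lie on countably many manifolds of dimension less than $p$. By (F2), they occur only for a null set of $X$.

All other zeros lie on the $C^1$ manifold $\mathcal Y$ of zeros at which $\partial_XG_s$ is onto. Its dimension is $p+\dim M-|s|$. If $M\subseteq\mathcal E_s$, this is less than $p$, which gives (R1) for almost every $X$.

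If $M=\mathcal M_s$, then $\dim\mathcal Y=p$. By (F2), for almost every $X$ the projection $\mathcal Y\to\mathbb R^p$ has an invertible derivative at all points above $X$. A nonzero kernel vector of the derivative of $H_s$ would give a nonzero tangent vector of $\mathcal Y$ that projects to zero. Hence (R2) holds. ∎

## Appendix C: Proofs of the Convergence Properties

### C.1 Fixed points and short steps

In this subsection the instance is regular. A *fixed point* is a matrix with $W^+=W$.

**Lemma 5.** Let $W^*$ be a fixed point with sign pattern $s$. Then $W^*\in\Omega_s$, and
$$|\nabla_ef(W^*)|<\alpha_1D_e(\mathsf U(W^*))\qquad\text{whenever }s_e=0.\tag{7}$$
There are $\kappa>0$ and an open ball $\mathcal N(W^*)\subseteq\Omega_s$ of $\mathbb R^s$, centered at $W^*$, on which $\operatorname{sgn}W^+=s$ and
$$\|W-W^*\|+\|\mathsf U(W)-\mathsf U(W^*)\|\le\kappa\|W^+-W\|,\qquad|F(W)-F(W^*)|\le\kappa\|W^+-W\|^2.\tag{8}$$

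*Proof.* Put $U^*=\mathsf U(W^*)$. By (5), $G_s(W^*,U^*)=0$, so (R1) gives $W^*\in\Omega_s$.

Equation (5) also gives the weak form of (7). Suppose that equality holds at some $e$. Extend $s$ to $s'$ by a sign $s'_e$ with $\nabla_ef(W^*)+\alpha_1s'_eD_e(U^*)=0$. Then $(W^*,U^*)$ is a zero of $G_{s'}$. It lies in $\mathcal E_{s'}$ because $W^*\in\overline{O_{s'}}\setminus O_{s'}$. This contradicts (R1) and proves (7).

The rest is trivial if $s=0$, so assume $s\ne0$. At $W^*$, every entry in (3) lies strictly above or strictly below its threshold. Since $\mathsf U$ is continuous on $\Omega_s$, all nearby $W\in\Omega_s$ satisfy $\operatorname{sgn}W^+=s$ and $W^+-W=-H_s(W)/\tau$. By (R2), there are $a,b>0$ such that, near $W^*$,
$$a\|W-W^*\|\le\|H_s(W)\|\le b\|W-W^*\|.$$
As $\mathsf U$ is analytic on $\Omega_s$, this gives the first bound in (8).

For $W,W'\in\Omega_s$ we have $\phi(W')\le\langle s\circ D(\mathsf U(W)),W'\rangle$, with equality at $W'=W$. The function $\phi$ is smooth on $\Omega_s$, so its gradient there is $s\circ D(\mathsf U(W))$. Thus $H_s$ is the gradient of $F|_{\Omega_s}$. Integration along a segment gives $|F(W)-F(W^*)|\le\frac b2\|W-W^*\|^2$, and the second bound follows. ∎

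**Lemma 6.** A compact set $\mathcal S$ contains finitely many fixed points. Moreover, there is $\varepsilon_1>0$ such that every $W\in\mathcal S$ with $\|W^+-W\|\le\varepsilon_1$ satisfies one of the following:

- $\|W^+\|_0<\|W\|_0$;
- $W\in\mathcal N(W^*)$ for a fixed point $W^*\in\mathcal S$.

*Proof.* Let $V_n\in\mathcal S$ satisfy $V_n^+-V_n\to0$ and $\|V_n^+\|_0\ge\|V_n\|_0$. We show that a subsequence lies in $\mathcal N(W^*)$ for some fixed point $W^*\in\mathcal S$.

Pass to a subsequence on which $\operatorname{sgn}V_n^+=s$ is constant and $(V_n,\mathsf U(V_n))\to(W^*,\bar U)$. Since $\|V_n\|_0\le|s|$, the limit belongs to $\mathcal K_{|s|}$. Since $V_n^+\to W^*$, we have $W^*\in\overline{O_s}$. By (5),
$$G_s(V_n,\mathsf U(V_n))=-\tau(V_n^+-V_n)|_s\to0 .$$
Thus $G_s(W^*,\bar U)=0$, and (R1) forces $(W^*,\bar U)\in\mathcal M_s$. In other words, $\operatorname{sgn}W^*=s$ and $\bar U=\mathsf U(W^*)$. Passing to the limit in (3) shows that $W^*$ is a fixed point.

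For large $n$, the matrix $V_n$ has the signs of $W^*$ on the support of $s$. It has at most $|s|$ nonzero entries, so it has no others. Hence $V_n\in\mathcal N(W^*)$.

This proves the second assertion by contradiction. For the first, suppose that $\mathcal S$ contains a sequence of distinct fixed points. A subsequence lies in some $\mathcal N(W^*)$, but by (8) that ball contains only one fixed point. ∎

### C.2 Proof of Theorem 1

By Lem. 4, we may assume that the instance is regular. Let $\mathcal S$ be a sublevel set of $F$ containing the ball of radius $R$, and put $\omega=\max_{\mathcal S}F-\min F$. By (4), all iterates stay in $\mathcal S$.

Choose one $\kappa>\gamma$ that works in (8) for all fixed points in $\mathcal S$. Decrease $\varepsilon_1$ until $(\kappa+1)\varepsilon_1$ is less than the radii of their balls. Call step $t$ *short* if $\|\Delta_t\|\le\varepsilon_1$, and call a maximal interval of short steps a *phase*. By (4), at most $\omega/(\gamma\varepsilon_1^2)$ steps are not short. The number of phases is therefore bounded uniformly in $W^0$, and the last phase is infinite.

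Suppose that step $t$ is short and $W^{t-1}\in\mathcal N(W^*)$. By Lem. 5, $W^t$ has the sign pattern of $W^*$ and $\|W^t-W^*\|\le(\kappa+1)\varepsilon_1$. So $W^t\in\mathcal N(W^*)$.

The support cannot shrink more than $dT$ times in succession. By Lem. 6, all steps of a phase after its first $dT$ therefore start in a single ball $\mathcal N(W^*)$. Put $e_t=F(W^t)-F(W^*)$ and $\eta=\gamma/\kappa\in(0,1)$. For these steps, (4) and (8) give
$$e_t\le e_{t-1}-\gamma\|\Delta_t\|^2\le e_{t-1}-\eta|e_{t-1}|.\tag{9}$$

**Proof of parts 1–3.** In the last phase, (8) and $\Delta_t\to0$ give $W^t\to W^*$ within $\Omega_s$, where $s=\operatorname{sgn}W^*$. This proves part 2. Each $\delta(W^t)$ is positive and $\delta$ is continuous on $\Omega_s$, which proves part 3.

Now $e_t$ decreases to $0$. By (9), $e_t\le(1-\eta)e_{t-1}$ and $\gamma\|\Delta_t\|^2\le e_{t-1}$ for large $t$. Together with (8) and Lem. 1, this proves part 1 with $\theta=\sqrt{1-\eta}$.

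**Proof of part 4.** Every limit is one of the finitely many fixed points in $\mathcal S$. Within one phase, consider the steps that satisfy (9) and have $\|\Delta_t\|>\varepsilon$. Recall that $|e_t|\le\omega$.

- At most $O(\log(1/\varepsilon))$ of them have $e_{t-1}>\gamma\varepsilon^2$, because then $e_t\le(1-\eta)e_{t-1}$.
- At most $O(\log(1/\varepsilon))$ have $e_{t-1}<-\gamma\varepsilon^2$, because then $|e_t|\ge(1+\eta)|e_{t-1}|$.
- At most two have $|e_{t-1}|\le\gamma\varepsilon^2$, because each lowers $e_t$ by more than $\gamma\varepsilon^2$.

The constants do not depend on $W^0$. Sum over the phases, add the bounded number of remaining steps, and use $\|g_t\|\le K\|\Delta_t\|$. ∎

### C.3 Proof of Theorem 2

Put $\chi=(\varrho+\alpha_2)/\alpha_2\ge1$ and $\nu=\alpha_1N^{-5/2}$. Then $\Lambda\le2\nu$ and $\tau\varepsilon_0=\nu/\sqrt\chi$. Define short steps and phases as above, using $\varepsilon_0$. At most $n_0$ steps are not short, so there are at most $n_0+1$ phases. By (F5), a short step satisfies $\|r_t\|\le C\|\Delta_t\|<\nu/\sqrt\chi$.

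**A short step gives $c(W^t)\ge k$.** By (5), $\langle\nabla f(W^t),W^t\rangle\le\langle r_t,W^t\rangle$. Strong convexity then yields
$$f(W^t)\le f(0)+\langle r_t,W^t\rangle-\tfrac{\alpha_2}2\|W^t\|^2\le J(0)+\frac{\|r_t\|^2}{2\alpha_2}.$$
Since $f\ge0$, we have $\|\nabla f\|^2\le2(\varrho+\alpha_2)f$. Hence $\|\nabla f(W^t)\|\le\Lambda+\sqrt\chi\|r_t\|$, and (5) gives
$$\alpha_1\|D(U^t)\circ\xi^t\|\le\Lambda+2\sqrt\chi\|r_t\|<4\nu.\tag{10}$$

Suppose that $c(W^t)<k$. Let $\mathcal T$ be a spanning forest of the graph of $W^t$, with unweighted Laplacian $L_{\mathcal T}$. By Ky Fan's principle and (F4),
$$\sum_{e\in\mathcal T}D_e(U^t)=\langle L_{\mathcal T},U^t\rangle\ge\lambda_k(L_{\mathcal T})\ge4/N^2 .$$
The forest has fewer than $N$ edges, and $|\xi^t_e|=1$ on each. Cauchy–Schwarz gives $\|D(U^t)\circ\xi^t\|\ge4N^{-5/2}$, contradicting (10).

**No edge joins two groups inside a phase.** Let steps $t-1$, $t$ and $t+1$ be short. Suppose that $W^t_e\ne0$ for an entry $e$ joining two groups of $W^{t-1}$. By (2) and (5),
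$$|\nabla_ef(W^t)|\ge4\alpha_1/N^2-\|r_t\|>3\nu .$$
On the other hand, $e$ lies in a component of $W^t$, so $D_e(U^{t+1})=0$. Applying (5) to step $t+1$ gives $|\nabla_ef(W^t)|\le\tau\varepsilon_0\le\nu$, a contradiction. So each component of $W^t$ lies within a group of $W^{t-1}$.

**The matrix $U^t$ changes rarely.** Under the averaging rule, the groups can therefore only be refined, which happens fewer than $N$ times.

Under the merging rule, consider the sum of the keys of the $k-1$ kept components. It is an integer between $0$ and $2N^2-3N$. For each kept component $P$ of $W^{t-1}$, let $P'\subseteq P$ be the component of $W^t$ containing the lowest-ranked vertex of $P$. The key of $P'$ is at most that of $P$, with equality only if $P'=P$. Distinct components have distinct keys. Hence the sum cannot increase, and it decreases whenever the groups change.

In both cases, a phase splits into at most $2N^2$ intervals on which $U^t$ is constant, counting its first step separately.

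**The rate.** Soft-thresholding with fixed thresholds is nonexpansive. By (F5), $U^{t+1}=U^t$ therefore implies
$$\|\Delta_{t+1}\|\le(C/\tau)\|\Delta_t\|\le e^{-\alpha_2/\tau}\|\Delta_t\|.$$
Each interval thus has at most $\lceil(\tau/\alpha_2)\log(\varepsilon_0/\varepsilon)\rceil$ steps longer than $\varepsilon$. This proves the iteration bound. The last interval is infinite, which gives the stated convergence. The limit is critical by Lem. 1. Finally, $\phi(W^*)=\lim\phi(W^t)=0$, so $c(W^*)\ge k$. ∎

### C.4 Proof of Proposition 1

We follow [5]. By (4), the values $\mathcal F_t=\mathcal F(W^t,U^t)$ satisfy $\mathcal F_{t+1}\le\mathcal F_t-\gamma\|\Delta_{t+1}\|^2$. They decrease to a limit $\mathcal F_\infty$, which is the value of $\mathcal F$ on the compact set of cluster points. If the limit is attained, $W^t$ is eventually constant.

Otherwise, apply (F3) and put $\psi_t=\psi(\mathcal F_t-\mathcal F_\infty)$. For large $t$, concavity and Lem. 1 give $\gamma\|\Delta_{t+1}\|^2\le K\|\Delta_t\|(\psi_t-\psi_{t+1})$. Therefore
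$$2\|\Delta_{t+1}\|\le\|\Delta_t\|+\frac K\gamma(\psi_t-\psi_{t+1}).$$
Summing over $t$ proves the claim. ∎

### C.5 Proof of Proposition 2

Take $\alpha_1=1/16$ and $\alpha_2=1$. Use the orthonormal coordinates
$$W=\frac12\begin{pmatrix}x+u+v+z&x+u-v-z\\x-u+v-z&x-u-v+z\end{pmatrix}.$$
Suppose that $v=z=0$ and $0<|u|<x$. The vector $(0,0,1,-1)$ is an eigenvector of $L(W)$ with eigenvalue $x$. The other two positive eigenvalues have sum $3x$ and product $2(x^2-u^2)$. Hence
$$\phi(W)=\lambda_2=\tfrac12\big(3x-\sqrt{x^2+8u^2}\big)<x=\lambda_3 .$$
Near such a point, $\phi$ is smooth with gradient $D(\mathsf U(W))$. Its $v$- and $z$-derivatives vanish at the point, by symmetry under exchanging the tasks. By transposition, the same statements hold with $u$ and $v$ exchanged.

Let $h(r)=r$ for $r\ge1$ and $h(r)=(1+r^2)/2$ for $0\le r\le1$. For $\beta\in\{0,\frac12\}$, set
$$Q=\tfrac12\big((x-4)^2+u^2+v^2+z^2\big)-\beta uv,\qquad J=Q+\tfrac{\alpha_1}2\Big(h\big(\sqrt{x^2+8u^2+8v^2}\big)-3x\Big).$$
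The function $h(\|\cdot\|)$ is convex with a $1$-Lipschitz gradient. So $J$ is strongly convex and semialgebraic, and we may take $\varrho=\frac54+\beta$.

Consider points with $x=2$, $z=0$ and $|u|,|v|\le1$, where exactly one of $u,v$ is nonzero. There $\nabla J+\alpha_1D(\mathsf U(W))=\nabla Q$. Thus $W^+=(CW-\nabla Q)/(C+1)$ whenever this matrix has positive entries, as it does below. Start at $(x,u,v,z)=(2,1,0,0)$.

(a) Take $\beta=0$ and $C=2$. Then $W^t$ has coordinates $(2,3^{-t},0,0)$, so $\delta(W^t)\to0$.

(b) Take $\beta=\frac12$ and $C=1$. Then $x=2$ and $z=0$ throughout, and $(u,v)\mapsto(v,u)/4$. So $W^t$ tends to the all-ones matrix. The eigenspace of its Laplacian for the eigenvalue $2$ is spanned by $(1,-1,0,0)$ and $(0,0,1,-1)$. The second eigenvector of $L(W^t)$ is orthogonal to the latter vector for even $t$ and to the former for odd $t$. Hence $U^t$ has two distinct cluster points. ∎

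## Appendix D: Proof of the Grouping Effect

Let the instance be regular. By Appendix C.2, the limit $W^*$ is a fixed point. Let $s$ be its sign pattern and put $U^*=\mathsf U(W^*)$.

**Proof of (a) and (b).** Suppose first that $c(W^*)\le k$. Lems. 2 and 5 give $\lambda_k<\lambda_{k+1}$ at $W^*$. Therefore
$$\Phi(a)=\sum_{i\le k}\lambda_i\Big(\sum_ea_eb_eb_e^\top\Big)$$
is smooth near $|W^*|$, with gradient $D(U^*)$ at that point. Since $\phi(W)=\Phi(|W|)$ and $G_s(W^*,U^*)=0$, inequality (7) gives
$$F'(W^*;V)=\sum_{e:\,s_e=0}\big(\nabla_ef(W^*)V_e+\alpha_1D_e(U^*)|V_e|\big)\ge0 .$$

Suppose next that $c(W^*)>k$. By (2) and (5), $\nabla f(W^*)$ vanishes on the support of $s$. Let $U'$ be the value of the merging rule at $W^*$. Choose an entry $e$ joining two components of the united group, as in Sec. 4.1. Then $D(U')$ vanishes at $e$ and on the support of $s$.

Extend $s$ to $s'$ by setting $s'_e=1$. If $\nabla_ef(W^*)=0$, then $(W^*,U')$ is a zero of $G_{s'}$ on the singular set $\mathcal E_{s'}$ of the merging rule, contrary to (R1). So $\nabla_ef(W^*)\ne0$.

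Changing only entry $e$ leaves at least $k$ components, so $F=f$ along that line. Hence $W^*$ is not directionally stationary, which completes (a). Also $|\nabla_ef(W^*)|>0=\alpha_1D_e(U')$, so $W^*$ is not a fixed point of the merging rule. This proves (b).

**Proof of (c).** By (2), $D_e(U^*)=0$ for every entry within a component. By (7), all such entries of $W^*$ are nonzero. By (5), $\nabla_ef(W^*)=0$ on them. Strong convexity gives
$$f(V)\ge f(W^*)+\tfrac{\alpha_2}2\|V-W^*\|^2\qquad(V\in\mathbb R^s),$$
and $F=f$ on $\mathbb R^s$.

Let $W$ be near $W^*$, and let $V$ be its projection onto $\mathbb R^s$. By (7) and the continuity of $\nabla f$ and $\nabla\Phi$, the derivative of $F$ along the segment from $V$ to $W$ is at least $\mu\|W-V\|$, for a constant $\mu>0$. Therefore
$$F(W)\ge F(W^*)+\tfrac{\alpha_2}2\|V-W^*\|^2+\mu\|W-V\|,$$
so $W^*$ is a strict local minimizer.

The final assertion of Thm. 3 follows from (b), (c) and the bound $c(W^*)\ge k$ of Thm. 2. ∎
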